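\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\allowdisplaybreaks

\title{Optimal Rates for Difference-in-Differences with no Stayers and Conditionally I.I.D.\ Treatment Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When the treatment is a temperature, no unit keeps the same treatment two periods in a row, and a difference-in-differences (DID) estimator has no exact control group. \citet{cdv}, hereafter CDV, show that with Lipschitz potential outcomes, units whose treatment barely moves can serve as controls. They argue that their weighted average of slopes can then be estimated with an error of order $n^{-2/5}$, the rate associated with a twice differentiable regression function. We ask how far this can be improved under one additional assumption, motivated by weather: given a unit's unobserved type, its treatment ranks at the two periods are i.i.d.

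With bounded outcomes and a continuous, positive treatment density, the answer can be read from the joint distribution of the treatments. Let $(\lambda_j)_j$ denote their canonical correlations. If that distribution is known, a DID estimator has a mean squared error of order at most
$$\sum_j \min(\lambda_j,1/n),$$
even if potential outcomes are nowhere continuous. Our main result is a matching lower bound, for each treatment distribution that satisfies a regularity and non-degeneracy condition. For such distributions, root-$n$ estimation is possible if and only if finitely many $\lambda_j$ are non-zero, and the optimal rate can be faster or slower than $n^{-2/5}$. We also find the optimal rate when the treatment density is unknown and H\"older of order $\alpha\ge2$. With uniformly Lipschitz potential outcomes, it is $n^{-2/5}$ for $\alpha=2$, and it approaches $n^{-1/2}$ as $\alpha$ grows.

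\section{Set-up, assumptions and minimax risk}

A unit has treatments $D=(D_1,D_2)\in[0,1]^2$ and outcomes $(Y_1,Y_2)$. We observe $n$ independent copies of these variables. Let $\Delta D=D_2-D_1$, $\Delta Y=Y_2-Y_1$ and $S=\sgn(\Delta D)$. The first two assumptions are those of CDV.

\begin{hyp}\label{h:static} (Static model)
$Y_t=Y_t(D_t)$, where $Y_t(d)$ is the period-$t$ potential outcome under treatment $d\in[0,1]$.
\end{hyp}

\begin{hyp}\label{h:pt} (Parallel trends)
$E[Y_2(D_1)-Y_1(D_1)|D_1,D_2]=m(D_1)$ for some function $m$.
\end{hyp}

\begin{hyp}\label{h:bounded} (Bounded outcomes, continuous design)
$|Y_t(d)|\le1$ for all $(t,d)$, and $D$ has a continuous and positive density $f$ on $[0,1]^2$.
\end{hyp}
We call $f$ the design. Assumption \ref{h:bounded} implies that there are no stayers, $P(\Delta D=0)=0$, but that there are quasi-stayers at every treatment level. It does not restrict how $Y_t(d)$ varies with $d$. Let $f_t$ and $F_t$ denote the density and the cdf of $D_t$, and let $V_t=F_t(D_t)$ be the unit's rank at period $t$.

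\begin{hyp}\label{h:iid} (Conditionally i.i.d.\ ranks)
There is a random element $U$ such that $Y_1(d)$ and $Y_2(d)$ are measurable functions of $(U,d)$, and $V_1$ and $V_2$ are i.i.d.\ given $U$.
\end{hyp}
The type $U$ may have any dimension. For instance, it may contain a county's potential outcomes and its climate $\mu$. Assumption \ref{h:iid} then holds if $D_t$ is an increasing, period-specific transformation of $\mu+\varepsilon_t$, with weather shocks $\varepsilon_t$ that are i.i.d.\ given $U$. This allows for common warming, and for any dependence between treatment effects, the climate and the distribution of the shocks. It rules out serially correlated shocks, and trends that reorder climates. \citet{dhs} and \citet{chen} also assume that selection on treatment ranks is stable over time, without conditional independence. \citet{altonji} use the related idea of exchangeability.

\medskip
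The target is CDV's weighted average of slopes,
$$\theta_0=\frac{E[S(Y_2(D_2)-Y_2(D_1))]}{E|\Delta D|}.$$
Let $w(x)=\int\sgn(y-x)f(x,y)dy$. By Assumptions \ref{h:static} and \ref{h:pt},
\begin{equation}\label{eq:theta}
\theta_0E|\Delta D|=E[S\Delta Y]-\int w(x)m(x)dx.
\end{equation}
For a class $\cP$ of distributions, the minimax risk is
$$\cR_n(\cP)=\inf_{\widehat\theta}\sup_{P\in\cP}E_P\big[(\widehat\theta-\theta_0(P))^2\big]^{1/2},$$
where the infimum is over all estimators. We let $\cP(f)$ denote the class of distributions that satisfy Assumptions \ref{h:static}-\ref{h:iid} with design $f$, and only consider designs for which it is not empty.

\section{Identification and optimal rate with a known design}

Let $c$ denote the density of $(V_1,V_2)$, so that $f(x,y)=f_1(x)f_2(y)c(F_1(x),F_2(y))$. We show in the appendix that given $U$, $V_t$ has a density $q$, which is a random function satisfying
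\begin{equation}\label{eq:gram}
c(v,v')=E[q(v)q(v')]\quad\text{for all }(v,v')\in[0,1]^2.
\end{equation}
Thus $c$ is symmetric and positive semi-definite, a testable implication of Assumption \ref{h:iid}. By Mercer's theorem,
$$c(v,v')=\sum_{j\ge0}\lambda_je_j(v)e_j(v'),\qquad 1=\lambda_0\ge\lambda_1\ge\dots>0,$$
where the $e_j$ are continuous and orthonormal, $e_0=1$, and the sum is finite or converges uniformly. The $\lambda_j=E[e_j(V_1)e_j(V_2)]$ are the canonical correlations of $D_1$ and $D_2$ \citep{lancaster}. By \eqref{eq:gram}, for $j\ge1$ they are also the variances of the principal components of $q$. Hence the design reveals how complex selection into treatment is, although $U$ is not observed.

\begin{thm}\label{t:id}
If Assumptions \ref{h:static}-\ref{h:iid} hold, $m(x)=\lim_{\eta\downarrow0}E(\Delta Y|D_1=x,|\Delta D|\le\eta)$ for almost all $x$. Hence $\theta_0$ is identified by \eqref{eq:theta}.
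\end{thm}
This is CDV's identification formula, without their Lipschitz condition. To see why continuity is not needed, let $p_t(x)=f_t(x)q(F_t(x))$ be the density of $D_t$ given $U$. Then
$$E[\Delta Y|D=(x,y)]f(x,y)=E[p_1(x)\times Y_2(y)p_2(y)]-E[Y_1(x)p_1(x)\times p_2(y)].$$
The first term may be very irregular in $y$, but as a function of $x$ it is a combination of the densities $p_1$. The reverse holds for the second term. So each term can be extrapolated to the diagonal $x=y$, along its own direction.

\medskip
One set of weights performs both extrapolations. Let $\Pi_1$ and $\Pi_2$ be finite-rank orthogonal projections of $L^2[0,1]$, with kernels $\Pi_t(x,y)$. For a bounded function $\widetilde W$, let
$$K_{\widetilde W}(x,y)=\Pi_1(x,y)\widetilde W(y)+\widetilde W(x)\Pi_2(x,y)-\int\Pi_1(x,z)\widetilde W(z)\Pi_2(z,y)dz.$$
This construction follows the Boolean sums of projections of \citet{gordon}. In this section, $\Pi_t$ projects on the span of the functions $f_t\cdot(e_j\circ F_t)$ such that $\lambda_j\ge1/n$. With $W(x)=w(x)/f(x,x)$, our estimator is
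$$\widehat\theta_f=\frac{1}{nE|\Delta D|}\sum_{i=1}^n\big(S_i-K_W(D_i)\big)\Delta Y_i.$$

The lower bound needs one more condition, which only involves the design. Let
$$\cX=\{x:\ w(x)\ne0\text{ and }c(F_1(x),\cdot)\ne c(F_2(x),\cdot)\}.$$

\begin{hyp}\label{h:reg} (Regular and non-degenerate design)
\begin{enumerate}
\item $\sup_j\sup_v|e_j(v)|<\infty$ and $\sum_j\sqrt{\lambda_j}<\infty$.
\item Equation \eqref{eq:gram} holds for some random density $q^0$ bounded below by a constant $\epsilon\in(0,1)$.
\item If there are infinitely many $\lambda_j$, $\liminf_j\int_{\cX}e_j(F_2(x))^2dx>0$.
\end{enumerate}
\end{hyp}
Point 3 holds if $\cX$ has full measure. If the $e_j$ are cosines, positive measure is enough. Some condition of this kind is necessary. Indeed, $c(F_1(x),\cdot)=c(F_2(x),\cdot)$ and \eqref{eq:gram} imply $q(F_1(x))=q(F_2(x))$ a.s., and then $m(x)=E[Y_2|D_2=x]-E[Y_1|D_1=x]$. So if $\cX$ is negligible, as when $F_1=F_2$, $\int wm$ is the mean of $w(D_2)Y_2/f_2(D_2)-w(D_1)Y_1/f_1(D_1)$, and root-$n$ estimation is immediate.

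\begin{thm}\label{t:main}
Let $r_n^2=\sum_{j\ge0}\min(\lambda_j,1/n)$.
\begin{enumerate}
\item If Assumptions \ref{h:static}-\ref{h:iid} hold, $E[(\widehat\theta_f-\theta_0)^2]\le Cr_n^2$ for all $n$, where $C$ only depends on $\min f$ and $\max f$.
\item If $f$ satisfies Assumption \ref{h:reg}, there is $\kappa>0$, depending only on $f$, such that $\cR_n(\cP(f))\ge\kappa r_n$ for all $n$. This remains true if $\cP(f)$ is restricted to distributions whose potential outcomes are Lipschitz, with a constant that may depend on the distribution.
\end{enumerate}
\end{thm}
The lower bound holds design by design. The restricted class in Point 2 satisfies all four assumptions of CDV. Since $nr_n^2$ converges to the number of non-zero canonical correlations, under Assumption \ref{h:reg} the root-$n$ rate is attainable if and only if that number is finite. The rate $n^{-2/5}$ is obtained when $\lambda_j$ is of order $j^{-5}$. Note also that the bound in Point 1 depends on the design alone. With Markov's inequality, it yields finite-sample confidence intervals of length $O(r_n)$, with no smoothness constant to choose.

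\medskip
With stayers, $\theta_0$ can be estimated at the root-$n$ rate \citep{cdpsv}. Without them, CDV, like \citet{graham} in a linear model, control the bias through the smoothness of an outcome regression. The rates of \citet{kennedy} and \citet{bonvini} for marginal integration also rest on the assumed smoothness of a regression or of its average. The closest precedent we know for using noise in the treatment instead is \citet{eckles}, who study regression discontinuities with a known noise distribution. Here, the distribution of the treatment given the type is unknown, and is generally not identified. Finally, sums such as $r_n^2$ are familiar from kernel regression \citep{mendelson}, where one assumes that the regression function belongs to a given kernel's space. In our problem the kernel is the treatments' copula density. The main work in Point 2 is to show that its least favorable functions can be generated by bounded potential outcomes, under parallel trends and without changing the design.

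\section{Estimation with an unknown design}

We now let $f$ be unknown but smooth, and we allow for a uniform continuity restriction on potential outcomes. Let $\|f\|_{C^\alpha}$ be the largest of the sup-norms of the derivatives of $f$ of order $0,\dots,\lceil\alpha\rceil-1$, and of the H\"older constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of order $\lceil\alpha\rceil-1$. Fix $\alpha\ge2$, $\beta\in[0,1]$, $M>1$ and $L>0$. Let $\cP_{\alpha,\beta}$ be the class of distributions satisfying Assumptions \ref{h:static}-\ref{h:iid}, $f\ge1/M$, $\|f\|_{C^\alpha}\le M$ and
\begin{equation}\label{eq:holder}
|Y_t(d)-Y_t(d')|\le L|d-d'|^\beta\quad\text{for all }t\text{ and }d\ne d'.
\end{equation}
The case $\beta=1$ is a uniform version of CDV's Lipschitz condition. If $\beta=0$ and $L\ge2$, \eqref{eq:holder} is vacuous.

\medskip
Let $\gamma=\beta+\alpha/2$ and cut $[0,1]$ into cells of length $h=1/\lceil n^{1/(2\gamma+1)}\rceil$. Let $\Pi_1=\Pi_2$ project on the functions that are polynomials of degree less than $\alpha$ on each cell. We split the sample into three parts, each of size at least $\lfloor n/3\rfloor$.

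In the first part, we compute $\widehat m(x)$, the average $\Delta Y$ of units whose two treatments lie in the cell containing $x$, or zero if there is no such unit. In the second, we compute the projection estimator $\widehat f$ of $f$ on piecewise polynomials of degree less than $\alpha$ in each variable, over squares of side $1/\lceil n^{1/(2\alpha+2)}\rceil$. We truncate it to $[1/M,M]$, and let $\widehat W(x)=\int\sgn(y-x)\widehat f(x,y)dy/\widehat f(x,x)$. With $\widehat E$ the average over the third part, we let
$$\widehat\theta=\frac{\widehat E\big[(S-K_{\widehat W}(D))(\Delta Y-\widehat m(D_1))\big]}{\max\big(\widehat E|\Delta D|,\,1/(3M)\big)}.$$

\begin{thm}\label{t:unknown}
Let $\alpha\ge2$, $\beta\in[0,1]$ and $\gamma=\beta+\alpha/2$. There are positive $\kappa$ and $C$, depending only on $(\alpha,\beta,L,M)$, such that for $n$ large enough,
$$\kappa n^{-\frac{\gamma}{2\gamma+1}}\le\cR_n(\cP_{\alpha,\beta})\le\sup_{P\in\cP_{\alpha,\beta}}E_P\big[(\widehat\theta-\theta_0)^2\big]^{1/2}\le Cn^{-\frac{\gamma}{2\gamma+1}}.$$
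The lower bound also applies to estimators that use $f$.
\end{thm}
Two derivatives of the design are thus worth one derivative of the potential outcomes. With $\beta=1$, the optimal rate is $n^{-(\alpha+2)/(2\alpha+6)}$, which is faster than $n^{-2/5}$ whenever $\alpha>2$. With no continuity at all, it is faster than $n^{-2/5}$ whenever $\alpha>4$. This gain does not come from a smoother outcome regression. If all potential outcomes are equal to a fixed function $y_0$ satisfying \eqref{eq:holder}, $E[\Delta Y|D]=y_0(D_2)-y_0(D_1)$ is no smoother than $y_0$, whatever $\alpha$.

\medskip
Serial independence of the shocks alone would not deliver these rates.

\begin{prop}\label{p:indep}
Let $\beta\in[0,1]$. Consider the distributions satisfying Assumptions \ref{h:static}-\ref{h:bounded} with $f=1$, \eqref{eq:holder}, and Assumption \ref{h:iid} with ``independent'' in place of ``i.i.d.''. For some $\kappa>0$ and $n$ large enough, the minimax risk over that class is at least $\kappa n^{-\beta/(2\beta+1)}$.
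\end{prop}

\section{Examples}

Suppose first that there are finitely many climates, in the sense that $q$ takes finitely many values. Then $c$ has finite rank by \eqref{eq:gram}, and $\widehat\theta_f$ is root-$n$ consistent. This holds although there are no stayers, climates are unobserved, and potential outcomes may be discontinuous.

\medskip
Next, consider a continuum of climates. Let $\mu$ be a component of $U$, uniform on $[0,1]$. Let $\varepsilon_1$ and $\varepsilon_2$ be i.i.d.\ and independent of $U$, with a centered normal, Cauchy or Laplace distribution of scale $\sigma>0$. Let $V_t$ be $\mu+\varepsilon_t$ reflected into $[0,1]$, namely its distance to the nearest even integer. Finally, let $D_t=F_t^{-1}(V_t)$, where $f_1$ and $f_2$ are continuous and positive, and where there is warming: $F_2<F_1$ on $(0,1)$.

Since $E[\cos(\pi jV_t)|U]=E[\cos(\pi j\varepsilon_t)]\cos(\pi j\mu)$, $V_t$ is uniform, and for $j\ge1$, $e_j(v)=\sqrt2\cos(\pi jv)$ and $\lambda_j=E[\cos(\pi j\varepsilon_t)]^2$. Point 1 of Assumption \ref{h:reg} follows from the values of $\lambda_j$ below. Point 2 holds because the shocks' density is bounded away from zero on $[-1,1]$. As for Point 3, $w$ is positive near zero and $e_1$ is one-to-one, so $\cX$ contains an interval and the Riemann-Lebesgue lemma applies. Theorem \ref{t:main} then gives the following exact orders.

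\begin{center}
\begin{tabular}{lll}
\toprule
Weather shocks & $\lambda_j$ & Order of $\cR_n(\cP(f))$\\
\midrule
Normal & $\exp(-\sigma^2\pi^2j^2)$ & $n^{-1/2}(\log n)^{1/4}$\\
Cauchy & $\exp(-2\sigma\pi j)$ & $n^{-1/2}(\log n)^{1/2}$\\
Laplace & $(1+\sigma^2\pi^2j^2)^{-2}$ & $n^{-3/8}$\\
\bottomrule
\end{tabular}
\end{center}
With normal shocks and a known design, the absence of stayers costs a factor of order $(\log n)^{1/4}$, and no estimator can avoid that cost.

\section*{Appendix: proofs}

Throughout, $\|\cdot\|$ is the norm of $L^2[0,1]$, and $\Pi_t^\perp$ is the identity minus $\Pi_t$. The positive constants $C$ and $\kappa$ may change from line to line. They depend neither on $n$ nor on the amplitude $\nu$ used in the lower bounds.

\subsection*{Proof of Equation \eqref{eq:gram} and Theorem \ref{t:id}}

Let $I_l(v)$ be the dyadic interval of length $2^{-l}$ containing $v$, and let $q^{(l)}(v)=2^lP(V_1\in I_l(v)|U)$. By Assumption \ref{h:iid}, $E[q^{(l)}(v)q^{(l')}(v')]$ is the average of $c$ over $I_l(v)\times I_{l'}(v')$. As $c$ is uniformly continuous, $(q^{(l)}(v))_l$ is Cauchy in $L^2(P)$, uniformly in $v$. Its lower limit along a fast enough subsequence defines a jointly measurable $q(v)$, equal to the $L^2(P)$ limit for each $v$. This gives \eqref{eq:gram}. Moreover, $\int_Iq=P(V_1\in I|U)$ a.s.\ for every dyadic $I$, so $q$ is the conditional density. For later use, \eqref{eq:gram} implies that at every point,
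\begin{equation}\label{eq:G}
E[p_1(x)p_2(y)]=f(x,y),\qquad G_t(x,x'):=E[p_t(x)p_t(x')]=f_t(x)f_t(x')c(F_t(x),F_t(x')).
\end{equation}
In particular, $G_t$ is bounded by a constant that only depends on $\min f$ and $\max f$.

By Assumption \ref{h:pt}, for almost all $x$,
$$E(\Delta Y|D_1=x,|\Delta D|\le\eta)-m(x)=\frac{\int_{|y-x|\le\eta}E[p_1(x)p_2(y)(Y_2(y)-Y_2(x))]dy}{\int_{|y-x|\le\eta}f(x,y)dy}.$$
By the Cauchy-Schwarz inequality and $|Y_2(x)|\le1$, the numerator's integrand is bounded in absolute value by
$$C\|Y_2(y)p_2(y)-Y_2(x)p_2(x)\|_{L^2(P)}+C\|p_2(y)-p_2(x)\|_{L^2(P)}.$$
By Lebesgue's differentiation theorem for $L^2(P)$-valued functions, the average of this bound over $|y-x|\le\eta$ tends to zero for almost all $x$. The result follows, since $\min f>0$. \citet{brislawn} uses such local averages to define the diagonal of a trace-class kernel. $\Box$

\subsection*{Two lemmas}

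The first lemma gives both upper bounds.

\begin{lem}\label{l:upper}
Suppose Assumptions \ref{h:static}-\ref{h:iid} hold and $\Pi_1,\Pi_2$ have rank at most $k$, with $k\ge1$. Let $\widetilde W$ and $\widetilde m$ be bounded non-random functions, with $|\widetilde m|\le2$. Let
$$T=(S-K_{\widetilde W}(D))(\Delta Y-\widetilde m(D_1)),\qquad\tau^2=\sum_{t=1}^2E\|\Pi_t^\perp p_t\|^2.$$
Then $E[T^2]\le Ck$ and
$$\big|E[T]-\theta_0E|\Delta D|\big|\le C\big\{\|\widetilde m-m\|\,\|\widetilde W-W\|+\tau(\omega+\|\widetilde m-m\|)\big\},$$
where $\omega=1$ and $C$ only depends on $\min f$, $\max f$ and a bound on $|\widetilde W|$. If \eqref{eq:holder} holds and $\Pi_1=\Pi_2$ projects on piecewise polynomials over cells of length $h$, one may take $\omega=Lh^\beta$.
\end{lem}
\textbf{Proof.} Let $K=K_{\widetilde W}$. It is the kernel of the operator $\Pi_1\widetilde W+\Pi_1^\perp\widetilde W\Pi_2$, where $\widetilde W$ acts by multiplication. The two terms have orthogonal ranges, rank at most $k$, and operator norm at most $\sup|\widetilde W|$. Hence $\iint K^2\le2k\sup\widetilde W^2$, which bounds $E[T^2]$. Next, for all $g_1,g_2\in L^2[0,1]$, the definition of $K$ gives
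\begin{equation}\label{eq:boolean}
\iint K(x,y)g_1(x)g_2(y)dxdy=\int\widetilde Wg_1g_2-\int\widetilde W\,(\Pi_1^\perp g_1)(\Pi_2^\perp g_2).
\end{equation}
Let $u=m-\widetilde m$. By Assumption \ref{h:pt},
$$E[T]-\theta_0E|\Delta D|=\int uw-E[K(D)u(D_1)]-E[K(D)(Y_2(D_2)-Y_2(D_1))].$$
Condition on $U$ and apply \eqref{eq:boolean} to the pairs $(up_1,p_2)$, $(p_1,Y_2(\cdot)p_2)$ and $(Y_2(\cdot)p_1,p_2)$. For the last two pairs, the terms $\int\widetilde WY_2(\cdot)p_1p_2$ cancel. By \eqref{eq:G}, we obtain
\begin{align*}
E[T]-\theta_0E|\Delta D|={}&\int u(x)(W-\widetilde W)(x)f(x,x)dx+E\int\widetilde W\,\Pi_1^\perp(up_1)\,\Pi_2^\perp p_2\\
&+E\int\widetilde W\big[\Pi_1^\perp p_1\,\Pi_2^\perp(Y_2(\cdot)p_2)-\Pi_1^\perp(Y_2(\cdot)p_1)\,\Pi_2^\perp p_2\big].
\end{align*}
As $G_t$ is bounded, $E\|up_1\|^2\le C\|u\|^2$ and $E\|Y_2(\cdot)p_t\|^2\le C$. The bound with $\omega=1$ follows from the Cauchy-Schwarz inequality.

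In the piecewise polynomial case, $\Pi_t^\perp$ commutes with multiplication by any function that is constant on cells. So the bracket is unchanged if we subtract from $Y_2(\cdot)$ its value at the center of each cell. The difference is bounded by $Lh^\beta$. $\Box$

\medskip
The second lemma gives all the lower bounds. It constructs outcomes whose distribution depends on the unknown functions only through two conditional means.

\begin{lem}\label{l:lower}
Fix a continuous, positive design $f$. Let $q_1,q_2$ be random densities such that $E[q_1(v)q_2(v')]=c(v,v')$. Let $A(x)$ be a jointly measurable process on the same probability space, and $m$ a measurable function, with $|A|,|m|\le1/24$. Let $\Gamma_x(v,v')=E[A(x)q_1(v)q_2(v')]$ and
$$Q^2=\int\Big\{\|\Gamma_x(\cdot,F_2(x))\|^2+\|\Gamma_x(F_1(x),\cdot)-m(x)c(F_1(x),\cdot)\|^2\Big\}dx.$$
There is a distribution $P_{A,m}$ satisfying Assumptions \ref{h:static}-\ref{h:bounded} with design $f$ and trend $m$, under which the ranks are independent given $U$, and i.i.d.\ if $q_1=q_2$. Moreover, for some $C_0$ that only depends on $\min f$ and $\max f$:
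\begin{enumerate}
\item $|Y_t(x)-Y_t(x')|\le6|A(x)-A(x')|+6|m(x)-m(x')|$.
\item $|\theta_0(P_{A,m})|\ge|\int wm|-C_0Q$.
\item If $C_0nQ^2\le1$, every estimator has a root mean squared error of at least $|\theta_0(P_{A,m})|/4$ under $P_{A,m}$ or under $P_{0,0}$.
\end{enumerate}
\end{lem}
\textbf{Proof.} For $|z|\le1/12$, let $J(\cdot,z)$ be the quantile function of the density $y\mapsto(1+6zy)/2$ on $[-1,1]$. This density has mean $2z$ and is at least $1/4$. The derivative of its cdf with respect to $z$ is bounded by $3/2$, so $J$ is $6$-Lipschitz in $z$.

Let $\iota$ and $\upsilon$ be uniform on $\{1,2\}$ and $[0,1]$, independent of each other and of $(q_1,q_2,A)$. Let $U$ gather all these variables. Given $U$, draw $V_1$ and $V_2$ independently from $q_1$ and $q_2$, and set
$$D_t=F_t^{-1}(V_t),\qquad Y_t(x)=1\{\iota=t\}J(\upsilon,A_t(x)),\qquad A_1=A-m,\quad A_2=A.$$
Given $(q_1,q_2,A,D)$, the mean of $Y_t(x)$ is $A_t(x)$. Hence Assumption \ref{h:pt} holds with trend $m$. The other assumptions and Point 1 hold by construction.

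Let $\bar A_t(D)=E[A_t(D_t)|D]$. By Bayes' rule,
$$\bar A_1(D)=\frac{\Gamma_{D_1}(V_1,V_2)-m(D_1)c(V_1,V_2)}{c(V_1,V_2)},\qquad\bar A_2(D)=\frac{\Gamma_{D_2}(V_1,V_2)}{c(V_1,V_2)}.$$
Thus $\sum_tE[\bar A_t(D)^2]\le CQ^2$. In particular, $|E[S\Delta Y]|\le CQ$. Point 2 follows from \eqref{eq:theta} and $E|\Delta D|\le1$.

An observation is a function of $(D,\iota,Y_\iota)$. The likelihood ratio of this vector under $P_{A,m}$ with respect to $P_{0,0}$ is $1+6Y_\iota\bar A_\iota(D)$. The $\chi^2$ divergence is therefore $6\sum_tE[\bar A_t(D)^2]\le CQ^2$. If $C_0$ is large enough and $C_0nQ^2\le1$, the Kullback-Leibler divergence between the two $n$-samples is at most $1/2$. By Pinsker's inequality, so is their total variation distance. Since $\theta_0(P_{0,0})=0$, any estimator has an error of at least $|\theta_0(P_{A,m})|/2$ with probability at least $1/4$ under one of the two distributions. This is Le Cam's argument \citep[Chapter 2]{tsybakov}, and it gives Point 3. $\Box$

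\subsection*{Proof of Theorem \ref{t:main}}

\textbf{Point 1.} Let $k$ be the number of indices such that $\lambda_j\ge1/n$. By \eqref{eq:gram}, $E\langle q,e_j\rangle^2=\lambda_j$ and $E\|q\|^2=\sum_j\lambda_j$. By the definition of $\Pi_t$ and a change of variable,
$$E\|\Pi_t^\perp p_t\|^2\le(\max f)\,E\Big\|q-\sum_{j<k}\langle q,e_j\rangle e_j\Big\|^2=(\max f)\sum_{j\ge k}\lambda_j.$$
Lemma \ref{l:upper}, with $\widetilde W=W$ and $\widetilde m=0$, bounds the mean squared error by $C(k/n+\sum_{j\ge k}\lambda_j)=Cr_n^2$.

\medskip
\noindent\textbf{Point 2.} Write $\cR_n$ for the minimax risk over the restricted class. First apply Lemma \ref{l:lower} with $q_1=q_2=q^0$, $A(x)=\nu x/\sqrt n$ and $m=0$. Then $\theta_0=\nu/\sqrt n$ and $nQ^2\le C\nu^2$. With $\nu$ a small constant, we get
\begin{equation}\label{eq:param}
\cR_n\ge\kappa/\sqrt n.
\end{equation}
This proves the result if there are finitely many $\lambda_j$. Otherwise, we proceed in four steps.

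\medskip
\noindent\emph{Step 1: representing functions by bounded variables.} Let $\cH$ be the space of functions $\rho=\sum_j\sqrt{\lambda_j}\rho_je_j$ with $\sum_j|\rho_j|<\infty$, with the inner product $\langle\rho,\rho'\rangle_\cH=\sum_j\rho_j\rho'_j$. By Point 1 of Assumption \ref{h:reg}, $c_v:=c(v,\cdot)$ belongs to $\cH$. Also, $\langle\rho,c_v\rangle_\cH=\rho(v)$, so $\|c_v\|_\cH^2=c(v,v)$ and $|\rho(v)|\le C\|\rho\|_\cH$.

Let $(\xi_j)_{j\ge1}$ be independent, uniformly distributed signs, and let
$$q^1=1+\eta\sum_{j\ge1}\sqrt{\lambda_j}\xi_je_j,$$
with $\eta\in(0,1]$ a constant small enough that $q^1\ge0$. Then $q^1$ is a density. For $\rho\in\cH$, let $Z^1_\rho=0$ if $\rho=0$, and otherwise
$$Z^1_\rho=\rho_0+\frac{\|\rho\|_\cH}{\eta}\operatorname{Im}\prod_{j\ge1}\Big(1+\mathrm i\,\frac{\rho_j\xi_j}{\|\rho\|_\cH}\Big).$$
This product, a device of \citet{salem}, converges absolutely and has modulus at most $\exp(1/2)$. Its mean is one, and the mean of its product with $\xi_j$ is $\mathrm i\rho_j/\|\rho\|_\cH$. Hence
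\begin{equation}\label{eq:Z}
|Z^1_\rho|\le C\|\rho\|_\cH,\qquad E[Z^1_\rho q^1(v)]=\rho(v).
\end{equation}
Define $q^2$ and $Z^2_\rho$ in the same way from an independent sequence of signs, both sequences being independent of $q^0$.

\medskip
\noindent\emph{Step 2: a distribution of types with the given design.} Let $\zeta=[(1-5\epsilon\eta^2/6)/(1-\epsilon)]^{1/2}$. Using an independent draw, let
$$(q,H)=\begin{cases}
(q^1,\,-3/\epsilon)&\text{with probability }\epsilon/3,\\
(q^2,\,-3/\epsilon)&\text{with probability }\epsilon/3,\\
((q^1+q^2)/2,\,12/\epsilon)&\text{with probability }\epsilon/3,\\
(1+\zeta(q^0-1),\,0)&\text{with probability }1-\epsilon.
\end{cases}$$
Since $q^0\ge\epsilon$ and $\zeta\le1/(1-\epsilon)$, $q$ is a density. Since $q^0(v)$, $q^1(v)$ and $q^2(v)$ have mean one,
$$E[q(v)q(v')]=1+\big[5\epsilon\eta^2/6+(1-\epsilon)\zeta^2\big](c(v,v')-1)=c(v,v').$$
Given the signs, the mean of $Hq(v)q(v')$ is $q^1(v)q^2(v')+q^2(v)q^1(v')$. By \eqref{eq:Z}, for all $\rho,\chi\in\cH$,
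\begin{equation}\label{eq:tensor}
E[HZ^1_\rho Z^2_\chi\,q(v)q(v')]=\rho(v)\chi(v')+\chi(v)\rho(v').
\end{equation}

\medskip
\noindent\emph{Step 3: a trend that is hard to detect.} For a given $x$, write $a=F_1(x)$, $b=F_2(x)$ and $\Omega(x)=c(a,a)c(b,b)-c(a,b)^2$. This is the Gram determinant of $c_a$ and $c_b$ in $\cH$. These two functions integrate to one, so they are collinear only if they are equal. Hence $\Omega>0$ on $\cX$, and the sets $\cX_\delta=\{x:|w(x)|\ge\delta,\ \Omega(x)\ge\delta\}$ increase to $\cX$ as $\delta\downarrow0$. By Points 1 and 3 of Assumption \ref{h:reg}, we can fix $\delta>0$ and $j_0$ such that
\begin{equation}\label{eq:spread}
\int_{\cX_\delta}e_j(F_2(x))^2dx\ge\delta\quad\text{for all }j\ge j_0.
\end{equation}
Let $\ell_j=\lambda_j/(1+n\lambda_j)$ and $\Lambda^2=\sum_{j\ge j_0}\ell_j$. For $x\in\cX_\delta$, let $s_x=\Lambda^{-1}\sum_{j\ge j_0}\ell_je_j(b)e_j$. It belongs to $\cH$, because $\ell_j\le\lambda_j$. As $1/\lambda_j+n=1/\ell_j$,
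\begin{equation}\label{eq:spike}
\|s_x\|_\cH^2+n\|s_x\|^2=\Lambda^{-2}\sum_{j\ge j_0}\ell_je_j(b)^2\le C.
\end{equation}
Now define
\begin{align*}
m^*(x)&=\frac{s_x(b)}{c(a,b)},&\chi_x&=\frac{c(b,b)c_a-c(a,b)c_b}{\Omega(x)},\\
\phi_x&=m^*(x)c_a-s_x,&\rho_x&=\phi_x-\frac{\phi_x(a)}2\chi_x.
\end{align*}
By \eqref{eq:spike}, $\min c>0$ and $\Omega(x)\ge\delta$, the quantities $m^*(x)$, $\|\chi_x\|_\cH$ and $\|\rho_x\|_\cH$ are bounded uniformly in $x\in\cX_\delta$ and $n$. Also,
\begin{equation}\label{eq:values}
\chi_x(a)=1,\qquad\chi_x(b)=0,\qquad\rho_x(a)=\phi_x(a)/2,\qquad\rho_x(b)=0.
\end{equation}
Let $A(x)=m(x)=0$ outside $\cX_\delta$, and on $\cX_\delta$ let
$$A(x)=\nu\sgn(w(x))HZ^1_{\rho_x}Z^2_{\chi_x},\qquad m(x)=\nu\sgn(w(x))m^*(x).$$
Both are bounded by $C\nu$. Take $q_1=q_2=q$ in Lemma \ref{l:lower}. By \eqref{eq:tensor} and \eqref{eq:values}, for $x\in\cX_\delta$,
$$\Gamma_x(\cdot,b)=0,\qquad\Gamma_x(a,\cdot)-m(x)c_a=\nu\sgn(w(x))(\phi_x-m^*(x)c_a)=-\nu\sgn(w(x))s_x.$$
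So $nQ^2\le C\nu^2$ by \eqref{eq:spike}. On the other hand, by \eqref{eq:spread},
$$\int wm\ge\frac{\nu\delta}{\max c}\int_{\cX_\delta}\Lambda^{-1}\sum_{j\ge j_0}\ell_je_j(F_2(x))^2dx\ge\frac{\nu\delta^2\Lambda}{\max c}.$$

\medskip
\noindent\emph{Step 4: conclusion.} Extend $A$ and $m$ by zero outside $[0,1]$, and convolve them in $x$ with a smooth, compactly supported probability density. They keep the same bounds and become Lipschitz, with a non-random constant. For fixed $n$, as the bandwidth tends to zero they converge boundedly and almost everywhere, so $Q$ and $\int wm$ converge by dominated convergence. We may thus assume that $A$ and $m$ are Lipschitz, with $nQ^2\le C\nu^2$ and $\int wm\ge\kappa\nu\Lambda$.

With $\nu$ a small constant, Lemma \ref{l:lower} gives $\cR_n\ge\kappa\Lambda-C/\sqrt n$. Combined with \eqref{eq:param}, this yields $\Lambda+1/\sqrt n\le C\cR_n$. Finally, $\min(\lambda_j,1/n)\le2\ell_j$, so $r_n^2\le j_0/n+2\Lambda^2$. $\Box$

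\subsection*{Proof of Theorem \ref{t:unknown}}

\textbf{Upper bound.} We bound in turn the three quantities that enter the bias in Lemma \ref{l:upper}.

First, let $\varphi=F_2^{-1}\circ F_1$. By \eqref{eq:G},
$$G_1(x,x')=f(x,\varphi(x'))\varphi'(x'),\qquad G_2(x,x')=f(\varphi^{-1}(x),x')(\varphi^{-1})'(x).$$
As $\|f_t\|_{C^\alpha}\le M$ and $f_t\ge1/M$, $\varphi$ and $\varphi^{-1}$ have bounded $C^{\alpha+1}$ norms. Hence $\|G_t\|_{C^\alpha}\le C$. Now, $E[(\Pi_t^\perp p_t)(x)^2]$ is obtained by applying $\Pi_t^\perp$ to both arguments of $G_t$, and evaluating the result at $(x,x)$. This only involves $G_t$ on $I\times I$, with $I$ the cell containing $x$. There, $G_t$ is the sum of a Taylor polynomial of degree less than $\alpha$, which $\Pi_t^\perp$ annihilates, and of a remainder bounded by $Ch^\alpha$. Since $\Pi_t^\perp$ is bounded for the sup-norm, uniformly in $h$, we get $\tau^2\le Ch^\alpha$.

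Second, since $\alpha\ge2$,
$$E[(p_1(x)-p_1(x'))^2]=\int_{x'}^x[\partial_1G_1(z,x)-\partial_1G_1(z,x')]dz\le C(x-x')^2.$$
We may take $m(x)=E[(Y_2(x)-Y_1(x))p_1(x)]/f_1(x)$, so $|m(x)-m(x')|\le C|x-x'|^\beta$. Hence $|E[\Delta Y|D]-m(x)|\le Ch^\beta$ when $D_1$, $D_2$ and $x$ lie in the same cell. The number $N$ of units averaged in $\widehat m(x)$ is binomial, with a success probability of at least $h^2/M$. Thus $E[1/(N+1)]\le C/(nh^2)\le Ch^{2\gamma-1}$, and
$$E\|\widehat m-m\|^2\le C(h^{2\beta}+h^{2\gamma-1})\le Ch^{2\beta}.$$

Third, on squares of side $h'$, the projection estimator of $f$ has a bias of at most $Ch'^\alpha$ and a variance of at most $C/(nh'^2)$ at every point. Truncation only reduces its error. Therefore $|\widehat W|\le M^2$ and
$$E\|\widehat W-W\|^2\le Cn^{-\alpha/(\alpha+1)}\le Ch^\alpha,$$
where the last inequality uses $2\gamma\ge\alpha$.

We now apply Lemma \ref{l:upper} conditionally on the first two subsamples, with $k=\lceil\alpha\rceil/h$ and $\omega=Lh^\beta$. As $\widehat m$ and $\widehat W$ are independent, the numerator of $\widehat\theta$ estimates $\theta_0E|\Delta D|$ with a mean squared error of at most $C(h^{2\beta+\alpha}+1/(nh))\le Ch^{2\gamma}$. The denominator is at least $1/(3M)$. Since $E|\Delta D|\ge1/(3M)$, it estimates $E|\Delta D|$ with a mean squared error of at most $C/n$, and $|\theta_0|\le6M$. The bound follows.

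\medskip
\noindent\textbf{Lower bound.} Let $F_1(x)=x$ and $F_2(x)=x-\eta x(1-x)$, for a small constant $\eta>0$. Choose a non-degenerate closed interval $\cI\subset(0,1/3)$ that is disjoint from $F_2(\cI)$. Cut $F_2(\cI)$ into $\lceil n^{1/(2\gamma+1)}\rceil$ intervals $[v_j,v_j+h]$, where $h$ now denotes their common length. Let $\psi\ne0$ be a smooth function with compact support in $(0,1)$, $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j(v)=\psi((v-v_j)/h)$. With independent signs $\xi_j$, let
$$q_1=q_2=1+\eta h^{\alpha/2}\sum_j\xi_j\psi_j,\quad\text{so that}\quad c(v,v')=1+\eta^2h^\alpha\sum_j\psi_j(v)\psi_j(v').$$
The $\psi_j$ have disjoint supports, so the design $f(x,y)=f_2(y)c(x,F_2(y))$ satisfies $\|f-1\|_{C^\alpha}\le C\eta$, with $C$ depending only on $\psi$ and $\alpha$. We fix $\eta$ small enough that $f\ge1/M$ and $\|f\|_{C^\alpha}\le M$. For $x\in\cI$, we have $c(x,\cdot)=1$, so $w(x)=1-2F_2(x)\ge1/3$.

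Write $b=F_2(x)$ and $s_x=\sum_j\psi_j(b)\psi_j$. This function is zero unless $x\in\cI$, and satisfies $s_x(x)=0$ and $\|s_x\|^2\le h$. Let
$$B(x)=\nu h^\beta\sum_j\xi_j\psi_j(b),\qquad m(x)=-\nu\eta h^\gamma s_x(b),\qquad A=B+m.$$
The functions $A$ and $m$ are bounded by $C\nu h^\beta$ and their derivatives by $C\nu h^{\beta-1}$. By Point 1 of Lemma \ref{l:lower}, $P_{A,m}$ and $P_{0,0}$ belong to $\cP_{\alpha,\beta}$ if $\nu$ is small. Next,
$$E[B(x)q_1(v)q_2(v')]=\nu\eta h^\gamma(s_x(v)+s_x(v')),\qquad c(\cdot,b)=1+\eta^2h^\alpha s_x.$$
Hence
$$\Gamma_x(\cdot,b)=\big(\nu\eta h^\gamma+\eta^2h^\alpha m(x)\big)s_x,\qquad\Gamma_x(x,\cdot)-m(x)c(x,\cdot)=\nu\eta h^\gamma s_x.$$
Thus $Q^2\le C\nu^2h^{2\gamma+1}\le C\nu^2/n$. On the other hand,
$$\Big|\int wm\Big|\ge\frac{\nu\eta h^\gamma}3\int_\cI\sum_j\psi_j(F_2(x))^2dx\ge\kappa\nu h^\gamma.$$
With $\nu$ a small constant and $n$ large, Lemma \ref{l:lower} gives a risk of at least $\kappa h^\gamma$. The two distributions have the same design, so the bound applies to estimators that use $f$. $\Box$

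\subsection*{Proof of Proposition \ref{p:indep}}

Here $F_1(x)=F_2(x)=x$, $c=1$ and $w(x)=1-2x$. Cut $[0,1/3]$ into $\lceil n^{1/(2\beta+1)}\rceil$ intervals of length $h$, and define $\psi_j$, $s_x$ and $B$ as in the previous proof, with $b=x$. Let
$$q_1=1,\qquad q_2=1+\sum_j\xi_j\psi_j,\qquad m(x)=-\nu h^\beta s_x(x),\qquad A=B+m.$$
Then $\Gamma_x(v,v')=\nu h^\beta s_x(v')+m(x)$. So $\Gamma_x(\cdot,x)=0$ and $\Gamma_x(x,\cdot)-m(x)=\nu h^\beta s_x$. It follows that $Q^2\le\nu^2h^{2\beta+1}\le\nu^2/n$, while $|\int wm|\ge\kappa\nu h^\beta$. As before, \eqref{eq:holder} holds if $\nu$ is a small constant, and Lemma \ref{l:lower} gives the result. $\Box$

\end{document}
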